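# Optimal Error from Local Nominations in Differentially Private Distributed Decision Tree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately $k$ data holders can privately learn a decision tree when the class $H$ of splitting functions is much larger than the dataset. Wang, Dick and Balcan (2020) gave two algorithms for the distributed setting. The guarantee for NoisyCounts needs a dataset of size linear in $|H|$. LocalRNM, in which each holder nominates its own best split, has no guarantee. We ask how far nominations can go, and whether any protocol goes further.

For every way of dividing the data, the answer is one number $\nu$: the largest mass of positive examples that can be matched to negative examples with which they share no holder. A two-round variant of LocalRNM reaches any error above $\nu$ with $O(\log|H|)$ records. Every interactive private protocol needs $\Omega(\sqrt{|H|})$ records to get below $\nu$, even when one split is perfect. Under pure privacy and a small weak learning advantage, trees of bounded size need $\widetilde\Theta(|H|)$ records to do so. For fixed $k$, a relaxed matching problem gives the whole high-dimensional learning curve up to logarithmic factors.

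## 1 Introduction

Suppose that several clinics want a shared diagnostic tree built from a very large panel of markers. Each clinic serves a different population, and everything it sends out must be differentially private. Publishing statistics for every marker spreads the privacy budget thin. Naming the one marker that works best locally costs very little, but a marker can be perfect at one clinic and useless overall.

Wang, Dick and Balcan (2020) studied both approaches, under the names NoisyCounts and LocalRNM. They proved that NoisyCounts is accurate once the number of records is roughly linear in the number $|H|$ of candidate splits. They observed that LocalRNM can choose poor splits, although it often did better in their experiments, where the data was divided at random. This leaves a natural question. *For a given way of dividing the population, what error can local nominations achieve, and can another protocol do better without paying polynomially in $|H|$?*

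We show that what matters is whether oppositely labeled examples meet at some holder, or *entity*. No entity needs to see much of the population. We measure the failure to meet by a function $\Psi(\eta)$, the largest mass of a matching between positive and negative examples whose total overlap is at most $\eta$. We call $\nu=\Psi(0)$ the *floor*.

With $n$ records and privacy parameter $\alpha$, we prove the following.

1. A two-round protocol, LocalStack, has error about $\Psi(k\log|H|/(\alpha n))$ when one split is perfect. A similar bound holds under weak learning. LocalStack keeps all $k$ nominees, whereas LocalRNM keeps one.
2. For every division of the data, every interactive protocol has worst-case error at least $\nu-O(k\alpha n/\sqrt{|H|})$. For fixed $k$ and polynomially large $|H|$, the optimal error is $\Psi(1/(\alpha n))$ up to logarithmic factors.
3. For trees of bounded size and a small constant advantage, the sample complexity jumps from $O(\log|H|)$ to $\widetilde\Theta(|H|)$ as the target error crosses $\nu$.
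4. The factor $2^k$ in the sample size and tree size of LocalStack is unavoidable, up to a polynomial in $k$, until $\alpha n$ approaches $\sqrt{|H|}/k$.

### 1.1 Related Works

Kearns and Mansour (1999) analyzed top-down trees under weak learning. Balcan et al. (2012) formulated the distributed privacy model, and Wang et al. (2020) combined the two. The closest guarantee for nominated splits that we know is that of Meng et al. (2016). It is non-private and assumes that all machines sample the same distribution. Our bounds cover arbitrary local distributions. Private query release (Hardt and Rothblum, 2010) trades $|H|$ for a power of the data dimension, which does not help when the splits are the coordinates.

Combining local models is an old idea. Our second round is stacking (Wolpert, 1992) with the lookup table of Huang and Suen (1995). Allouah et al. (2024) use a learned aggregator in federated learning, and Hamm et al. (2016) aggregate local classifiers privately. Mansour et al. (2008) combine local hypotheses without any floor, but their rule needs the source densities at the test point. Our contribution is the optimal error for each division of the data, and the proof that interaction cannot improve on it.

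Polynomial lower bounds for private selection are known in the local model (Ullman, 2018), the shuffle model (Cheu and Ullman, 2021) and the aggregation model (Asi et al., 2026). They use identically distributed records, which are easy here because one large entity can select by itself. McGregor et al. (2010) proved worst-case lower bounds for two-party privacy. We need a bound for each prescribed pattern of overlap, with the exact constant $\nu$. Our proof adapts the cut-and-paste method of Bar-Yossef et al. (2004) and the score-function form of fingerprinting (Tardos, 2008; Bun et al., 2014; Cai et al., 2023). Matchings between classes also describe adversarial risk (Bhagoji et al., 2019), where the cost is geometric.

## 2 Preliminaries

Examples $x\in X$ are drawn from a distribution $P$ and labeled by a target $f:X\to\{0,1\}$. We write $y=f(x)$ and $p_{\min}=\min\{P(y=0),P(y=1)\}$.

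### 2.1 Decision Tree Learning

Let $H\subseteq\{0,1\}^X$ be a finite class of splitting functions. A *predictor* is any function of $(h(x))_{h\in H}$. Decision trees and forests over $H$ are predictors. The error of a predictor $T$ is $\varepsilon(T)=P(T(x)\ne y)$.

**Definition 1.** $H$ has *advantage* $\gamma$ if every distribution on $X$ admits an $h\in H$ with error at most $\frac12-\gamma$.

This is the Weak Learning Assumption. Advantage $\frac12$ means that $f\in H$.

### 2.2 Differential Privacy

A randomized map $\mathcal A$ is $(\alpha,\delta)$-private if
$$\Pr(\mathcal A(S)\in O)\le e^\alpha\Pr(\mathcal A(S')\in O)+\delta$$
for all events $O$ and all datasets $S,S'$ that differ by replacing one record. It is $\alpha$-private if $\delta=0$. We assume $\alpha\le1$ and put $\beta=e^\alpha-1\le1.72\alpha$.

We use two standard $\alpha$-private mechanisms (Dwork and Roth, 2014). The Laplace mechanism adds $\mathrm{Lap}(2/\alpha)$ noise to each coordinate of a vector of $\ell_1$-sensitivity 2. Report Noisy Max (RNM) adds $\mathrm{Lap}(2/\alpha)$ noise to scores of sensitivity 1 and releases only the index of the largest.

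### 2.3 Distributed Setting

Entity $i\in[k]$ holds $n_i$ independent labeled records from a distribution $P_i$. Let $n=\sum_in_i$, $\rho_i=n_i/n$ and $P=\sum_i\rho_iP_i$. We assume that each $n_i$ is even and that $\alpha n\ge1$. We call $\mathcal F=(X,f,(\rho_i,P_i)_{i\le k})$ a *federation*. The function
$$a_i=\rho_i\,\frac{dP_i}{dP}$$
gives the probability that an example $x$ is held by entity $i$, and $\sum_ia_i=1$.

A *protocol* may use any number of rounds and both public and private randomness. Its transcript ends with a predictor. The protocol is private if the whole transcript is private, which holds when each entity protects its own records in everything it sends. As in Wang et al., there is no trusted curator and no cryptography.

An *instance over* $\mathcal F$ appends to $x$ a finite-valued attribute $v$, whose law given $x$ does not depend on the entity. It also specifies a class $H$ of functions of $(x,v)$. Thus the federation fixes who holds which examples, and the instance fixes how examples are described.

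Let $R_\gamma(n,d)$ be the minimax expected error of $\alpha$-private protocols, over instances with $|H|=d$ and advantage $\gamma$. Here the protocol may know $\mathcal F$. The earlier guarantee, which holds for every federation, is as follows.

**Theorem 2** (Wang et al., 2020, Theorem 3 and Corollary 7). *Let $H$ have advantage $\gamma$. With NoisyCounts, uniform budgeting and $M=(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ splits, DP-TopDown is $\alpha$-private. It reaches training error $\varepsilon$ with high probability from $\widetilde O(M^3k|H|/(\varepsilon^2\gamma^2\alpha))$ records.*

## 3 LocalStack and Its Optimality

This section defines the quantity that governs the error, gives the protocol, and states three lower bounds. Each proof sketch is completed in the Appendix.

**Definition 3.** The *overlap* of two examples is
$$c(x,x')=\sum_i\min\{a_i(x),a_i(x')\}\in[0,1].$$
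A *matching* is a measure $\sigma$ on $f^{-1}(1)\times f^{-1}(0)$ whose two marginals are at most $P$. Its *mass* is its total measure $|\sigma|$, and its *cost* is $\int c\,d\sigma$. The *overlap profile* and the *floor* of $\mathcal F$ are
$$\Psi(\eta)=\sup\Big\{|\sigma|:\int c\,d\sigma\le\eta\Big\},\qquad \nu=\Psi(0).$$

The profile is nondecreasing, concave and continuous, and it is the same for all instances over $\mathcal F$ (Lemma 11). It converts local accuracy into global accuracy.

**Lemma 4.** *Let $\ell$ range over the cells of a finite partition, such as the leaves of a tree. Put $p_{i\ell}=\rho_iP_i(\ell,\,y=1)$ and $q_{i\ell}=\rho_iP_i(\ell,\,y=0)$, and let $p_\ell,q_\ell$ be their sums over $i$. Then*
$$\sum_\ell\min\{p_\ell,q_\ell\}\le\Psi\Big(\sum_\ell\sum_i\min\{p_{i\ell},q_{i\ell}\}\Big).$$

The left side is the error of the best common labeling of the cells. The argument of $\Psi$ is the error when each entity labels the cells for itself.

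*Proof.* Summing over cells with $p_\ell q_\ell>0$, let
$$\sigma=\sum_\ell\min\{p_\ell,q_\ell\}\;P(\cdot\mid\ell,y=1)\otimes P(\cdot\mid\ell,y=0).$$
This is a matching whose mass is the left side. Under the two conditional laws, $a_i$ has means $p_{i\ell}/p_\ell$ and $q_{i\ell}/q_\ell$. The mean of a minimum is at most the minimum of the means. So entity $i$ and cell $\ell$ contribute at most
$$\min\{p_\ell,q_\ell\}\,\min\{p_{i\ell}/p_\ell,\;q_{i\ell}/q_\ell\}\le\min\{p_{i\ell},q_{i\ell}\}$$
to the cost. ∎

It therefore suffices to build a partition that is nearly pure for each entity separately. Algorithm 1 does this without knowing $\mathcal F$.

> **Algorithm 1: LocalStack**
>
> **Input:** privacy parameter $\alpha$, odd number of votes $m$.
>
> 1. Each entity divides its records into two halves.
> 2. On its first half, entity $i$ runs RNM over all majority votes of $m$ functions from $H$, scored by minus the number of mistakes. It publishes the winner $g_i$.
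> 3. The values of $(g_1,\dots,g_k)$ define $2^k$ cells. On its second half, each entity publishes, for every cell, the number of positives minus the number of negatives, plus $\mathrm{Lap}(2/\alpha)$ noise.
> 4. Label each cell by the sign of the sum of the published values.
> 5. Return the tree of depth at most $km$ that evaluates $g_1,\dots,g_k$ and outputs the label of the cell.

For $m=1$, step 2 is the nomination step of LocalRNM at the root, with mistakes as the score.

**Privacy guarantee:** A record in a first half affects one call of RNM. A record in a second half affects one vector of $\ell_1$-sensitivity 2. Hence the transcript is $\alpha$-private.

**Utility guarantee:** The size of $H$ enters only through its logarithm.

**Theorem 5.** *Let $H$ have advantage $\gamma$, and put*
$$\eta=2e^{-2\gamma^2m}+\frac{10k(1+m\ln|H|)}{\alpha n},$$
*where the first term is omitted if $f\in H$. The tree $T$ returned by LocalStack satisfies*
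$$\mathbb E\,\varepsilon(T)\le\Psi(\eta)+\sqrt{\frac{2^k\Psi(\eta)}n}+\frac{5\sqrt k\,2^k}{\alpha n}.$$

*Proof Sketch.* A private Occam bound shows that the nominees have average local error at most $\eta$. Lemma 4 then bounds the error of the best labeling of the cells by $\Psi(\eta)$. The other two terms pay for estimating the labels. See Appendix A.2. ∎

Step 2 searches $|H|^m$ candidates. The proof uses only that $\mathbb E\sum_i\rho_iP_i(g_i\ne f)\le\eta$. Any private single machine learner, including a top-down one, can therefore be substituted with its own value of $\eta$.

**Lower bound 1: every protocol has the same floor.** Put
$$\Delta=14kn\Big(\frac{\alpha}{\sqrt d}+\delta\Big).$$

**Theorem 6.** *Fix any federation, any $\eta\in[0,1]$ and any $(\alpha,\delta)$-private protocol for classes of size $d$. There is an instance over the federation, with $|H|=d$ and $f\in H$, on which the expected error is at least*
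$$e^{-\beta n\eta}\,\Psi(\eta)-\Delta .$$

*Proof Sketch.* A matching gives $k$ decoys $z_1,\dots,z_k$. Decoy $z_i$ looks nearly perfect to entity $i$, but the decoys together do not separate any matched pair. We hide $f$ among $d-1$ features placed at random points of a closed path through the decoys. To entity $i$, the hidden feature looks like the point $z_i$ of this path.

A fingerprinting argument shows that moving a typical feature along the path barely affects the transcript. The product form of transcript probabilities then lets each entity move it to a different point. So the hidden feature goes unnoticed. See Appendix A.4. ∎

**Corollary 7.** *The following hold for every federation.*

1. *Fix $\alpha$ and $\gamma$. If $n\to\infty$ with $\ln d=o(n)$ and $n=o(\sqrt d)$, then $R_\gamma(n,d)\to\nu$.*
2. *If $\alpha n\ge1/p_{\min}$ and $d\ge(200k)^2(\alpha n)^4$, then*
$$\frac1{10}\,\Psi\Big(\frac1{\alpha n}\Big)\le R_\gamma(n,d)\le O\big(km\ln d+\sqrt k\,2^k\big)\,\Psi\Big(\frac1{\alpha n}\Big),$$
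*where $m=1$ for $\gamma=\frac12$ and $m=O(\ln(n)/\gamma^2)$ in general.*

*Proof.* For part 1, Theorem 6 with $\eta=0$ gives the lower bound. Theorem 5 gives $\limsup R_\gamma\le\Psi(2e^{-2\gamma^2m})$ for every fixed odd $m$, and $\Psi$ is continuous at 0.

For part 2, let $\psi=\Psi(1/(\alpha n))$. Lemma 11 gives $\psi\ge1/(\alpha n)$. Theorem 6 with $\eta=1/(\alpha n)$ gives $R_\gamma\ge e^{-1.72}\psi-0.07/(\alpha n)\ge\psi/10$. The upper bound follows from Theorem 5, the inequality $\Psi(\lambda\eta)\le\lambda\Psi(\eta)$ for $\lambda\ge1$, and $\sqrt{ab}\le a+b$. ∎

For $\delta>0$, the scale $\sqrt d$ in Theorem 6 is tight up to logarithms. Each entity can publish all $d$ mistake counts with Gaussian noise. When $f\in H$, the split with the smallest total then has error $\widetilde O(\sqrt{kd}/(\alpha n))$.

**Lower bound 2: below the floor, NoisyCounts has the right dependence on $|H|$.** For pure privacy and trees of bounded size, the square root improves to a nearly linear bound.

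**Theorem 8.** *Fix any federation and any $\alpha$-private protocol for classes of size $2^kd$ that outputs a tree with at most $M$ internal nodes. There is an instance over the federation, with $|H|=2^kd$ and advantage $2^{-k-2}$, on which the expected error is at least*
$$\nu-6\cdot2^kM\sqrt{\ln(2|H|)}\,\Big(\frac{\alpha n}d\Big)^{1/4}.$$

*Proof Sketch.* Group the pairs of a zero-cost matching by the set of entities that can hold the positive endpoint. Each group gives a two-party problem with its own block of features. We perturb the feature means slightly and independently on the two sides. A small tree cannot exploit the perturbation, which nevertheless smooths the transcript enough to hide the one useful feature in each block. See Appendix A.5. ∎

**Corollary 9.** *Fix a federation, $\alpha$, an advantage $\gamma\le2^{-k-2}$, a target $\varepsilon>0$ and a sufficiently large constant $M$. Consider $\alpha$-private learning of a tree with at most $M$ internal nodes and expected error at most $\varepsilon$. The number of records needed is $O(\log|H|)$ if $\varepsilon>\nu$, and $\widetilde\Theta(|H|)$ if $\varepsilon<\nu$.*

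*Proof.* If $\varepsilon>\nu$, apply Theorem 5 with a large constant $m$. If $\varepsilon<\nu$, Theorem 8 gives $n=\Omega(|H|/\log^2|H|)$. The matching upper bound is Theorem 2, together with uniform convergence over the $|H|^{O(M)}$ possible trees. ∎

**Lower bound 3: the factor $2^k$ is necessary.** The hard federations have floor zero, and a single split is perfect.

**Theorem 10.** *Let $k$ be even and $K=\frac12\binom k{k/2}=\Theta(2^k/\sqrt k)$. There is a family of federations with $\rho_i=1/k$ and $\Psi(\eta)\le k\eta/2$ for which the following holds. Every $(\alpha,\delta)$-private protocol has expected error at least*
$$\frac12-\frac{(\beta+\delta)n}{2K}-\Delta$$
*on some instance over a member of the family, with $|H|=d$ and $f\in H$. If it outputs trees with at most $M$ internal nodes, then on some such instance its expected error is at least*
$$\frac12-\sqrt{\frac{(2M+1)\ln(k+2)}{2K}}-\Delta .$$

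*Proof Sketch.* Let the label be a random function of the $k$ decoys, and give each example to an entity whose decoy is correct on it. The protocol cannot find the perfect split, so it must learn and store the random function. See Appendix A.6. ∎

## 4 Evaluation on Examples

We compute the profile for four ways of dividing the data.

**Random division:** Every $a_i$ is constant, so $c\equiv1$ and $\Psi(\eta)=\min\{\eta,p_{\min}\}$. By Lemma 11, no division has a smaller profile. This is the division used in the experiments of Wang et al.

**Separate populations:** Two equally large entities have disjoint supports and balanced labels. The positives of each can be matched to the negatives of the other, so $\nu=\frac12$. In the worst case, no protocol does noticeably better than guessing until $\alpha n$ is of order $\sqrt{|H|}$.

**Grid:** Arrange $k=r^2$ entities in a square. There are $2r$ equally likely types of example: one positive type for each row and one negative type for each column. An example goes to a random entity in its row or column. Each entity sees only a $1/r$ fraction of the population. But every row meets every column, so $c\equiv1/r$, $\Psi(\eta)=\min\{r\eta,\frac12\}$ and $\nu=0$.

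For $r=2$, the ratio $dP_i/dP$ is 2 on half of each class and 0 elsewhere, exactly as for separate populations. Thus no $f$-divergence between $P_i$ and $P$ can distinguish floor 0 from floor $\frac12$.

The case $r=2$ also shows why LocalStack keeps all the nominees. Let $z_i$ equal $f$ on the support of $P_i$ and $1-f$ elsewhere. Each $z_i$ is locally perfect and globally independent of the label, so the second phase of LocalRNM finds zero gain for all four. Yet two nominees from the same row agree exactly on the positives.

**Overlap vanishing at the boundary:** Let $P$ be uniform on $[-1,1]$ and $f(x)=\mathbf 1\{x>0\}$. Positives go to entity 1 and negatives to entity 2, except that $x$ goes to the other entity with probability $|x|^s/2$, where $s>0$. Then $c(x,x')=(|x|^s+|x'|^s)/2$. The cheapest matchings use the points nearest 0, which gives
$$\Psi(\eta)=\tfrac12\min\big\{1,\,(2(s+1)\eta)^{1/(s+1)}\big\}.$$
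In the regime of Corollary 7(2), the optimal error is $(\alpha n)^{-1/(s+1)}$ up to logarithmic factors. A trusted curator achieves $\widetilde O(1/(\alpha n))$ for every $s$.

## 5 Conclusion

When candidate splits far outnumber records, the optimal error of private distributed learning is determined by a matching between the two classes. One round of nominations and one round of counts reach the floor. Going below it requires polynomially many records in $|H|$.

Our guarantee is for LocalStack, and we claim none for the selection rule of LocalRNM itself. Two gaps also remain. For fixed $k$, Corollary 7(2) is tight only up to logarithmic factors. Under pure privacy with $f\in H$, our bounds place the number of records needed to go below the floor only between $\sqrt{|H|}$ and $\widetilde O(|H|)$.

## A Appendix

### A.1 Properties of the Overlap Profile

**Lemma 11.** *The profile $\Psi$ is nondecreasing, concave and continuous on $[0,\infty)$. It satisfies $\min\{\eta,p_{\min}\}\le\Psi(\eta)\le p_{\min}$, and $\Psi(\lambda\eta)\le\lambda\Psi(\eta)$ for $\lambda\ge1$. Appending an attribute as in Section 2.3 does not change it.*

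*Proof.* Matchings form a convex set containing 0, on which mass and cost are linear. This gives concavity and the scaling inequality. Monotonicity and the bound $p_{\min}$ follow from the definition. Since $c\le1$, the product of the two class-conditional laws, scaled by $\min\{\eta,p_{\min}\}$, gives the lower bound.

Concavity gives continuity on $(0,\infty)$. For continuity at 0, let $B_\tau$ be the set of $x$ with $0<a_i(x)<\tau$ for some $i$. A pair with no endpoint in $B_\tau$ has $c=0$ or $c\ge\tau$. Hence $\Psi(\eta)\le\nu+P(B_\tau)+\eta/\tau$, and $P(B_\tau)\to0$ as $\tau\to0$.

Finally, $a_i(x,v)=a_i(x)$. Forgetting the attributes of the endpoints, or drawing them given the endpoints, therefore maps matchings to matchings of the same mass and cost. ∎

### A.2 Proof of Theorem 5

**Nominees.** This step combines the sampling argument of Freund (1995) with the private Occam bound of Kasiviswanathan et al. (2011).

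Only finitely many patterns $((h(x))_h,y)$ occur. By the minimax theorem, some distribution on $H$ errs on each $x$ with probability at most $\frac12-\gamma$. Draw $m$ functions from it and apply Hoeffding's inequality. For each $i$ this yields a vote $g^*$ with $P_i(g^*\ne f)\le e^{-2\gamma^2m}$. If $f\in H$, take $g^*=f$ instead.

Let $C=|H|^m$, and let $N(g)$ count the mistakes of $g$ on the first half of entity $i$. The expected maximum of $C$ independent $\mathrm{Lap}(2/\alpha)$ variables is at most $\frac2\alpha(1+\ln C)$. Therefore
$$\mathbb EN(g_i)\le\tfrac{n_i}2P_i(g^*\ne f)+\tfrac2\alpha(1+\ln C).$$
For fixed $g$, the variable $Y_g=(1-e^{-1})\frac{n_i}2P_i(g\ne f)-N(g)$ has $\mathbb Ee^{Y_g}\le1$. Hence $\mathbb EY_{g_i}\le\mathbb E\max_gY_g\le\ln C$. Adding the two bounds and using $\alpha\le1$ gives
$$\mathbb E\,P_i(g_i\ne f)\le2P_i(g^*\ne f)+\frac{10(1+\ln C)}{\alpha n_i}.$$
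Thus $\mathbb E\sum_i\rho_iP_i(g_i\ne f)\le\eta$.

Each $g_i$ is constant on each cell, so $\sum_\ell\min\{p_{i\ell},q_{i\ell}\}\le\rho_iP_i(g_i\ne f)$. Let $B=\sum_\ell\min\{p_\ell,q_\ell\}$. Lemma 4 and Jensen's inequality give $\mathbb EB\le\Psi(\eta)$.

**Labels.** Condition on the nominees and fix a cell. Put $b=\min\{p_\ell,q_\ell\}$ and $u=|p_\ell-q_\ell|$. The published sum, multiplied by $2/n$, has mean $p_\ell-q_\ell$. Its variance is at most
$$\frac{2(p_\ell+q_\ell)}n+\frac{32k}{(\alpha n)^2}=V+\frac{2u}n,\qquad\text{where }V=\frac{4b}n+\frac{32k}{(\alpha n)^2}.$$
A wrong sign adds $u$ to the error. If $u>0$, Cantelli's inequality bounds the expected addition by
$$u\,\frac{V+2u/n}{V+2u/n+u^2}\le\frac{uV}{V+u^2}+\frac2n\le\frac{\sqrt V}2+\frac2n\le\sqrt{\frac bn}+\frac{5\sqrt k}{\alpha n}.$$
By Cauchy–Schwarz, the sum over cells is at most $\sqrt{2^kB/n}+5\sqrt k\,2^k/(\alpha n)$. Adding $B$ and applying Jensen's inequality finishes the proof. ∎

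### A.3 Two Facts about Private Protocols

We write transcripts $t$ as if they were countable. For real-valued messages, read densities and integrals in place of probabilities and sums.

Each message depends only on its sender's data, its sender's coins and the earlier transcript. Hence
$$\Pr(t\mid S^1,\dots,S^k)=\prod_i\varphi_i(t,S^i)\tag{1}$$
for nonnegative functions $\varphi_i$. Public coins and the coordinator's messages are absorbed into $\varphi_1$.

**Lemma 12.** *Consider two laws of datasets, each with independent records. Suppose that the total variation distances between corresponding records sum to at most $\tau$. For an $(\alpha,\delta)$-private protocol and any function $\psi(t)\in[0,1]$, the two expectations satisfy*
$$\mathbb E\psi\ge e^{-\beta\tau}\,\mathbb E'\psi-\tau\delta .$$

*Proof.* Change the law of one record at a time. Let $\phi$ be the conditional mean of $\psi$ given that record. Privacy gives $\sup\phi-\inf\phi\le\beta\inf\phi+\delta$. A change of total variation $\tau_r$ therefore raises the current mean $\mu$ to at most $(1+\beta\tau_r)\mu+\tau_r\delta$. Iterating gives $\mathbb E'\psi\le e^{\beta\tau}(\mathbb E\psi+\tau\delta)$. ∎

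The next lemma is a continuous, many-party form of cut-and-paste.

**Lemma 13.** *Let $F_i(t,u)\ge0$ be absolutely continuous in $u\in[0,U]$. Suppose that $\prod_iF_i(\cdot,u)$ is a probability distribution for every $u$. Put*
$$Q(t)=\prod_i\min_uF_i(t,u),\qquad L=\int_0^U\sum_t\sum_i|\partial_uF_i|\prod_{i'\ne i}F_{i'}\;du .$$
*Then $\sum_tQ(t)\ge1-L$.*

*Proof.* The running minimum $G_i(t,u)=\min_{u'\le u}F_i(t,u')$ is absolutely continuous. It satisfies $G_i\le F_i$, and $|\partial_uG_i|\le|\partial_uF_i|$ almost everywhere. As $u$ goes from 0 to $U$, the product $\prod_iG_i$ falls from $\prod_iF_i(t,0)$ to $Q(t)$. Apply the product rule, integrate, and sum over $t$. ∎

Every product $\prod_iF_i(\cdot,u_i)$ dominates $Q$, even when the $u_i$ differ.

### A.4 Proof of Theorem 6

A *decoy system* is a joint law of $x\sim P$ and $z\in\{0,1\}^k$. Entity $i$ samples this law reweighted by $a_i(x)/\rho_i$. The *cost* of the system is
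$$\sum_i\mathbb E\big[a_i(x)\mathbf 1\{z_i\ne y\}\big]=\sum_i\rho_iP_i(z_i\ne y).$$

Extend $z$ by $z_{k+i}=1-z_i$ for $i\in[k]$, and by $z_0=z_{2k}$. A parameter $\theta\in[0,2k]^d$ defines features $v\in\{0,1\}^d$ as follows. Write $\theta_j=l_j+s_j$ with $l_j\in\{0,\dots,2k-1\}$ and $s_j\in[0,1]$. For each example, draw independent bits $b_j$ with means $p_j=\sin^2(\pi s_j/2)$, and set
$$v_j=z_{l_j+b_j}.$$
The law of $v$ is continuous and piecewise smooth in $\theta$. At $\theta_j=i$ we have $v_j=z_i$. Shifting $\theta_j$ by $k$ modulo $2k$ complements $v_j$. So for every $z$, a uniform $\theta_j$ makes $v_j$ a fair coin.

Let $H$ consist of the $d$ coordinates of $v$. Draw $\theta$ and $j\in[d]$ uniformly, and consider three experiments.

- **Null:** All records and the test example use $\theta$.
- **Real:** As in Null, but $v_j$ is replaced by $y$ everywhere.
- **Ideal:** Entity $i$ uses $\theta$ with $\theta_j$ replaced by $i$. The test example is as in Real.

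For each $(\theta,j)$, Real is an instance over $\mathcal F$ with $f\in H$. We write $\mathrm{err}$ for the overall probability of a test error, and $T_t$ for the predictor in transcript $t$.

**Lemma 14.** *For a decoy system of cost at most $\eta\le1$ and an $(\alpha,\delta)$-private protocol,*
$$\mathrm{err}_{\rm Real}\ge e^{-\beta n\eta}\,\mathrm{err}_{\rm Null}-\frac{12k\alpha n}{\sqrt d}-14kn\delta .$$

*Proof.* **Step 1: a typical feature has little influence.** By (1), the Null transcript law given $\theta$ is $\Pi_\theta(t)=\prod_iF_i(t,\theta)$, where $F_i=\mathbb E\varphi_i(t,S^i)$. For $\theta$ with no integer coordinate, put
$$D_j(\theta)=\sum_t\sum_i|\partial_jF_i|\prod_{i'\ne i}F_{i'} .$$
We claim that
$$\sum_jD_j(\theta)\le\pi n\big(\beta\sqrt d+2\delta d\big).\tag{2}$$

The functions $\chi_j(b)=(b_j-p_j)/\sqrt{p_j(1-p_j)}$ have mean zero and are orthonormal. Since $dp_j/d\theta_j=\pi\sqrt{p_j(1-p_j)}$, the derivative of $\ln\Pr(b)$ in $\theta_j$ is $\pi\chi_j(b)$. Let $K_r(t\mid b)$ be the transcript law given that record $r$ drew the bits $b$. The product rule gives
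$$\partial_jF_i\prod_{i'\ne i}F_{i'}=\pi\sum_{r\text{ held by }i}\mathbb E_b\big[\chi_j(b)K_r(t\mid b)\big].$$

Fix $r$, and let $K_0=K_r(\cdot\mid b^0)$ for an arbitrary fixed $b^0$. The laws $K_r(\cdot\mid b)$ and $K_0$ are mixtures over pairs of neighboring datasets, so they satisfy the privacy inequality in both directions. Let $\widetilde K(t\mid b)$ be $K_r(t\mid b)$ clipped to $[e^{-\alpha}K_0(t),e^\alpha K_0(t)]$. Then for every $b$,
$$|\widetilde K-K_0|\le\beta K_0,\qquad\sum_t|K_r-\widetilde K|\le2\delta .$$
Cauchy–Schwarz and Bessel's inequality give
$$\sum_j\big|\mathbb E[\chi_j\widetilde K]\big|=\sum_j\big|\mathbb E[\chi_j(\widetilde K-K_0)]\big|\le\sqrt d\,\beta K_0(t).$$
Since $\mathbb E|\chi_j|\le1$, the remainder $K_r-\widetilde K$ contributes at most $2\delta$ for each $j$ after summing over $t$. Summing over $t$ and $r$ proves (2).

Let $L_j=\int_0^{2k}D_j\,d\theta_j$, which depends only on the other coordinates $\theta_{-j}$. By (2),
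$$\mathbb E_{j,\theta}\,L_j\le2\pi kn\Big(\frac\beta{\sqrt d}+2\delta\Big)\le\frac{11k\alpha n}{\sqrt d}+13kn\delta.\tag{3}$$

**Step 2: from Null to Ideal.** Fix $j$ and $\theta_{-j}$, and apply Lemma 13 in the variable $\theta_j$. It gives a measure $Q$ of mass at least $1-L_j$. This measure is dominated by the Ideal transcript law, and by $\Pi_\theta$ for every $\theta_j$.

For a Null test example with parameter $\theta$, put
$$A_j(t,\theta)=2\Pr\big(v_j=y\text{ and }T_t(v)\ne y\big).$$
Averaging over $\theta_j$ makes $v_j$ a fair coin independent of $(x,z,v_{-j})$. So $\mathbb E_{\theta_j}A_j(t,\theta)$ is exactly the Real test error of $T_t$. Also $A_j\le2\Pr(v_j=y)$. This last bound does not depend on $t$, and its mean over $\theta_j$ is 1. The Ideal error given $(j,\theta_{-j})$ is therefore at least
$$\mathbb E_{\theta_j}\sum_tQ(t)A_j(t,\theta)\ge\mathbb E_{\theta_j}\sum_t\Pi_\theta(t)A_j(t,\theta)-L_j .$$

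Let $W=\frac2d\,|\{j:v_j=y\}|$ for the Null test example. Averaging over $j$ and $\theta_{-j}$ gives
$$\mathrm{err}_{\rm Ideal}\ge\mathbb E_{\rm Null}\big[W\,\mathbf 1\{T_t(v)\ne y\}\big]-\mathbb EL_j .$$
With $\theta$ averaged out, the $v_j$ are independent fair coins given $(x,z)$. So $W$ has mean 1 and variance $1/d$, and $\mathbb E(1-W)_+\le1/(2\sqrt d)$. Hence
$$\mathrm{err}_{\rm Ideal}\ge\mathrm{err}_{\rm Null}-\frac1{2\sqrt d}-\mathbb EL_j.\tag{4}$$

**Step 3: from Ideal to Real.** Fix $(\theta,j)$. A record of entity $i$ differs between the two experiments only when $z_i\ne y$. Apply Lemma 12 with $\tau=n\eta$, taking $\psi(t)$ to be the Real test error of $T_t$. After averaging,
$$\mathrm{err}_{\rm Real}\ge e^{-\beta n\eta}\,\mathrm{err}_{\rm Ideal}-n\delta .$$
Combining this with (3), (4) and $\alpha n\ge1$ proves the lemma. ∎

*Proof of Theorem 6.* Take a matching $\sigma$ of cost at most $\eta$ and mass at least $\Psi(\eta)-k\alpha n/\sqrt d$. Give both endpoints of a matched pair $(x,x')$ the same vector $z$, with
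$$z_i=\mathbf 1\{a_i(x)\ge a_i(x')\}.$$
On the unmatched part of $P$, set every $z_i=y$. This defines a decoy system.

On a matched pair, $z_i$ is wrong only at an endpoint where $a_i$ takes its smaller value. So the cost of the system is $\int c\,d\sigma\le\eta$.

In the Null experiment, fix $\theta$ and the transcript. The test features depend on $(x,z)$ only through $z$, so the prediction has the same law at both endpoints of a matched pair. The two error probabilities sum to 1, and hence $\mathrm{err}_{\rm Null}\ge|\sigma|$. By Lemma 14, the claimed bound holds on average over $(\theta,j)$, and so it holds for some $(\theta,j)$. ∎

### A.5 Proof of Theorem 8

Put $s=(\alpha n/d)^{1/4}$. We may assume $s\le1$, since otherwise the bound is negative. Take a zero-cost matching $\sigma$ with $|\sigma|\ge\nu-s$.

**The instance.** Give both endpoints of a matched pair $(x,x')$ the *tag* $A=\{i:a_i(x)>0\}$. Give the unmatched part of $P$ the tag $\emptyset$. Since $c(x,x')=0$ almost surely, a matched tag $A$ is a nonempty proper subset of $[k]$. Positives with tag $A$ are held only inside $A$, and negatives with tag $A$ only outside $A$.

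For each nonempty proper $A$, independently draw
$$\theta_A\text{ uniform in }[0,3]^d,\qquad\xi_A^0,\xi_A^1\sim N(0,s^2I_d),\qquad j_A\text{ uniform in }[d].$$
Let $\phi(u)=\min\{1,\max\{0,u-1\}\}$. Block $A$ consists of $d$ features, all zero on examples with another tag. On an example with tag $A$ and label $y$, they are independent bits with means $\phi(\theta_{A,j}+\xi^y_{A,j})$. The exception is the *planted* feature $j_A$, which equals $y$.

Add the feature $y\,\mathbf 1\{\text{tag}=\emptyset\}$. Then add copies of the constant 1, at least one, until $|H|=2^kd$.

The target is a disjunction of $K=2^k-1$ features. Give each of these weight $1/(2K-1)$, and give the constant 1 weight $(K-1)/(2K-1)$. On every example, the correct features carry weight $K/(2K-1)$. So $H$ has advantage $1/(4K-2)\ge2^{-k-2}$.

**The tree misses the planted features.** Fix $A$, condition on the parameters of all other blocks, and drop the subscript $A$. Merge the entities in $A$ into party 1 and the others into party 0.

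First leave block $A$ unplanted. The data of party $y$ then depend on its parameters only through $u=\theta+\xi^y$. Let $f_y(t,u)$ be the mean of that party's factor in (1). The transcript law given $\theta$ is $F_1F_0$, where
$$F_y(t,\theta)=\mathbb E\,f_y(t,\theta+\xi^y).$$

By pure privacy, a transcript that is possible on one dataset is possible on all. For such a transcript, $f_y(t,\cdot)$ varies by a factor of at most $e^{\alpha n}$. Let $\mu$ be the law of $\xi^y$ reweighted by $f_y(t,\theta+\xi^y)/F_y(t,\theta)$. Its relative entropy with respect to the Gaussian is at most $\alpha n$. For a unit vector $w$ and $\lambda>0$, the Donsker–Varadhan inequality gives
$$\lambda\,\mathbb E_\mu\langle w,\xi\rangle\le\alpha n+\lambda^2s^2/2 .$$
Thus $\|\mathbb E_\mu\xi\|_2\le s\sqrt{2\alpha n}$. Differentiating the Gaussian density gives $\nabla\ln F_y=\mathbb E_\mu\xi/s^2$. Therefore
$$\sum_j|\partial_jF_y|\le\frac{\sqrt{2\alpha nd}}s\,F_y .$$

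Apply Lemma 13 in the variable $\theta_j\in[0,3]$. The resulting quantity $L_j$ satisfies
$$\mathbb E_{j,\theta}\,L_j\le\frac{6\sqrt{2\alpha n/d}}s\le9s .$$
Now let party 1 use $\theta_j=3$ and party 0 use $\theta_j=0$. By Lemma 13, this changes the transcript law by at most $L_j$ in total variation. It also produces exactly the data with $j$ planted, unless $\xi^1_j<-1$ or $\xi^0_j>1$. By symmetry and Chebyshev's inequality, that event has probability at most $s^2$.

Without planting, the tree is independent of $j$ and uses at most $M$ features. So with planting, it uses the planted feature of block $A$ with probability at most
$$M/d+9s+s^2\le11Ms,$$
where we used $1/d\le s^4$. By a union bound, it uses some planted feature with probability at most $11(2^k-2)Ms$.

**The other features are of little use.** Let $Z=\max_{A,j}|\xi^1_{A,j}-\xi^0_{A,j}|$. The Gaussian maximal inequality gives $\mathbb EZ\le2s\sqrt{\ln(2|H|)}$.

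Suppose that the tree uses no planted feature, and consider test examples with tag $A$. Features outside block $A$ are constant on them. The features that the tree uses inside block $A$ are at most $M$ independent bits, and their means under the two labels differ by at most $Z$. So the laws of the prediction under the two labels are within total variation $MZ$. The two labels have equal mass within each tag. Summing over tags, the tree has error at least $|\sigma|(1-MZ)$.

Since $|\sigma|\le\frac12$, we conclude that
$$\mathbb E\,\varepsilon(T)\ge\nu-s-Ms\sqrt{\ln(2|H|)}-\tfrac{11}2(2^k-2)Ms\ge\nu-6\cdot2^kMs\sqrt{\ln(2|H|)}.$$
Here we took $M\ge1$; a tree with no internal node has error at least $p_{\min}\ge\nu$. Some choice of the parameters attains this average. ∎

### A.6 Proof of Theorem 10

**The family.** Let $P$ be uniform on the vectors $z\in\{0,1\}^k$ with exactly $k/2$ ones. These form $K$ complementary pairs. For each function $f$ that is constant on every pair, define a federation by
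$$a_i(z)=\tfrac2k\,\mathbf 1\{z_i=f(z)\}.$$
Entity $i$ draws a uniform pair and takes the unique member with $z_i=f(z)$. In particular, $\rho_i=1/k$.

A positive $z$ and a negative $z'$ are distinct vectors of equal weight. So some $i$ has $z_i=1$ and $z'_i=0$, and that entity can hold both. Hence $c\ge2/k$ and $\Psi(\eta)\le k\eta/2$.

The example $z$ is itself a decoy system of cost 0. Lemma 14 gives $\mathrm{err}_{\rm Real}\ge\mathrm{err}_{\rm Null}-\Delta$ for every $f$. It remains to bound $\mathrm{err}_{\rm Null}$ on average over a uniformly random $f$.

**Sample size.** Fix $\theta$, the test vector $z$, and the values of $f$ outside the pair of $z$. Let $\psi(t)$ be the probability that $T_t$ outputs 1 on features generated from $z$. This function does not depend on $f(z)$.

Switching $f(z)$ changes the law of each record by at most $1/K$ in total variation. Write $\mathbb E_0$ and $\mathbb E_1$ for the expectations under $f(z)=0$ and $f(z)=1$. Lemma 12 gives
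$$\mathbb E_0\psi\ge\mathbb E_1\psi-(\beta+\delta)n/K .$$
The average error $\frac12(\mathbb E_0\psi+1-\mathbb E_1\psi)$ is therefore at least $\frac12-(\beta+\delta)n/(2K)$.

**Tree size.** Fix $\theta$, the transcript and the bits $b$ of the test example. Every feature is then a coordinate of $z$ or its complement. So the predictor is a tree over $z_1,\dots,z_k$ with at most $M$ internal nodes. Listing nodes in preorder shows that there are at most $(k+2)^{2M+1}$ such trees.

For a fixed tree and random $f$, the error is an average of $K$ independent $[0,1]$-valued variables with mean $\frac12$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the smallest error among these trees has expectation at least
$$\frac12-\sqrt{\frac{(2M+1)\ln(k+2)}{2K}} .$$
This bounds the average Null error from below and completes the proof. ∎
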